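# The Limits of Co-occurrence Counts for Reconstructing a Graph from Path Traces

Claude

*Autonomous unpublished manuscript*

*Abstract*—A trace of length $k$ is the unordered vertex set of a $k$-vertex path. Gripon and Rabbat reconstruct a graph from its traces by counting how often each pair of vertices co-occurs and then ordering each trace according to these counts. We determine how far this approach can go when all traces of one length are observed. We allow any algorithm that sees only the counts, or that orders each trace using only that trace and the counts, and we measure its worst-case error on $n$-vertex graphs that are uniquely determined by their traces. With pair counts, the least possible number of wrong vertex pairs is $0$ for $k=3$, $\Theta(n)$ for $k=4$, and $\Theta(n^2)$ for every fixed $k\ge5$. Counting larger sets helps only slowly. For fixed $k\ge 4t+17$, even with the counts of all sets of at most $t$ vertices, there are connected sparse graphs on which the number of errors is asymptotically at least half the number of edges.

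## I. INTRODUCTION

In communication and biological networks one can often observe which nodes took part in a transmission, but not the order in which they were visited [2]. Gripon and Rabbat [1] study the recovery of a graph from the vertex sets of all its $k$-vertex paths, called traces. Their algorithm first counts, for each pair of vertices, the traces containing both. It then arranges each trace into a path of largest total count. They analyze the algorithm for $k=3$ and ask what happens for longer traces.

Could a better use of the counts handle longer traces? And if pairs are not enough, how large must the counted sets be? We answer both questions in the worst case over graphs that are determined by their traces, so every error we exhibit is due to the method. For $k=3$, pair counts lose nothing, and the traces can be recovered from them in polynomial time. For $k=4$, they determine an $n$-vertex graph up to $6n$ vertex pairs, and a linear number of errors is unavoidable. For each fixed $k\ge5$, a constant fraction of all vertex pairs can be wrong. Finally, exact recovery requires counting sets of size linear in $k$. The lower bounds apply to algorithms that see only the counts, and also to algorithms that, like that of [1], use the counts to order each trace.

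Traces of length 3 are the connected triples of a graph. Bastide et al. [3] find a consistent graph from the full list of triples by 2-SAT. Qi [4] characterizes the graphs determined by this list, and recovers certain strongly regular graphs from pair counts. Connected $k$-sets are studied in [3], [5]. It is well known that different hypergraphs can have the same co-occurrence counts [6]; in design theory their difference is called a trade or null design [7]. Our task is to decide when such a difference can arise between the *complete* trace sets of two graphs. We know of no earlier bounds of this kind.

Several ideas are borrowed. The upper bounds adapt Chow's argument that a threshold function is determined by its low-order moments [8]. Encoding parity by two tracks that may cross is classical [9], [10]. Our uniqueness proofs test adjacencies against a known set of vertices and work outward from a root, as is done for connected sets in [3], [5].

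Section II states the problem. Sections III, IV and V treat pair counts for $k=3$, $k=4$ and $k\ge5$. Section VI treats counts of higher order, and Section VII lists open questions.

## II. RECONSTRUCTION FROM CO-OCCURRENCE COUNTS

Graphs are simple and undirected, on a known labeled vertex set $V$. Paths do not repeat vertices. A set $S$ is *traceable* in $G$ if some path of $G$ has vertex set $S$. The traceable $k$-sets are the *traces* of length $k$, and they form the family $\mathcal T_k(G)$. We call $G$ *identifiable* if no other graph on $V$ has the same traces of length $k$. We write $uv\in G$ when $uv$ is an edge.

### A. Problem Statement

For $R\subseteq V$, let $M_G(R)$ be the number of traces containing $R$. The *counts of order $t$* are the numbers $M_G(R)$ with $|R|\le t$. Since all traces have the same size, the counts of order 2 are determined by the *pair counts* $M_G(u,v)$.

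**Definition 1.** A deterministic reconstruction algorithm has *order $t$* if at least one of the following holds:

i) its output depends only on the counts of order $t$;

ii) it arranges every trace $T$ into a path, chosen using only $T$ and the counts of order $t$, and its output contains the edges of all these paths.

Running time is unrestricted. The algorithm of [1] has order 2, of type ii). So does every variant that replaces its weights by some other function of the pair counts. An *error* is a vertex pair that is an edge in exactly one of $G$ and the output.

*Problem:* Find $\mathcal E_k(n)$, the least number such that some algorithm of order 2 makes at most $\mathcal E_k(n)$ errors on every identifiable graph with at most $n$ vertices.

Theorems 1–4 show that

$$\mathcal E_3(n)=0,\qquad \mathcal E_4(n)=\Theta(n),\qquad \mathcal E_k(n)=\Theta(n^2)\ \text{ for each fixed }k\ge5.$$

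### B. Preliminaries

Each lower bound comes from two graphs with equal counts.

**Definition 2.** A *witness* for graphs $G,G'$ is a pair $(x,T)$ such that $T$ is a trace of both graphs, $x\in T$, and no vertex of $T$ is adjacent to $x$ in both graphs. Its *star* is the set of pairs $xv$ with $v\in T\setminus\{x\}$.

**Lemma 1.** *Suppose that $G$ and $G'$ have the same counts of order $t$, and have $L$ witnesses with disjoint stars. Then every algorithm of order $t$ makes at least $L/2$ errors on one of the two graphs.*

*Proof:* An algorithm of type i) gives the same output on both graphs, and each star contains an edge of $G$ that is not in $G'$. An algorithm of type ii) arranges $T$ into the same path for both graphs. This path uses a pair from the star, and that pair is a non-edge of at least one graph. In either case each witness accounts for a separate error on $G$ or on $G'$. ∎

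A *biclique* of a graph $H$ is a vertex set that can be split into two nonempty sides with every cross pair an edge of $H$. If $H$ is triangle-free, both sides are independent. The next lemma is a special case of [11].

**Lemma 2.** *Let $G$ be the complement of a triangle-free graph $H$. A nonempty set $S$ is traceable in $G$ if and only if it is not a biclique of $H$. In all cases, $S$ is covered by at most two disjoint paths of $G[S]$.*

*Proof:* The set $S$ is a biclique of $H$ exactly when $G[S]$ is disconnected. In that case $G[S]$ consists of two cliques. Suppose that $G[S]$ is connected and that a longest path $P$ in it is not spanning. Some $u\in S\setminus P$ has a neighbor on $P$, but is adjacent to neither end. As $G$ has no independent triple, the ends are adjacent. So $P$ closes to a cycle, and $u$ yields a longer path, a contradiction. ∎

**Lemma 3.** *Let $k\ge4$ and $\mathcal T_k(G^*)=\mathcal T_k(G)$. Let $K$ be a clique of $G$ with $|K|\ge2k$, and let $v\notin K$ have no $G$-neighbor in $K$. Then:*

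i) *$v$ has no $G^*$-neighbor in $K$;*

ii) *if $uv\in G$ and $u$ has a $G$-neighbor in $K$, then $uv\in G^*$;*

iii) *if $uv\in G$, and $u$ has no $G$-neighbor in $K$ but is $G$-adjacent to a vertex $w$ that has one, then $uv\in G^*$.*

*Proof:* Every $k$-subset of $K$ is a trace, so each vertex of $G^*[K]$ has at most $k-2$ non-neighbors there. Hence a path with $k-1$ vertices can be grown greedily in $G^*[K]$ from any starting vertex. A $G^*$-edge from $v$ to $K$ would then give a trace consisting of $v$ and $k-1$ vertices of $K$. Since $G$ has no such trace, i) holds.

For ii), there is a trace consisting of $v$, $u$ and $k-2$ vertices of $K$. By i), the only possible $G^*$-neighbor of $v$ in it is $u$.

For iii), there is a trace consisting of $v,u,w$ and $k-3$ vertices of $K$. Apply i) to both $u$ and $v$. If $uv\notin G^*$, deleting $w$ from this trace leaves at least three components of $G^*$, which is impossible. ∎

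## III. EXACT RECONSTRUCTION WHEN $k=3$

The algorithm of [1] does not recover every identifiable graph. The path $1,2,\dots,n$ is identifiable for $n\ge6$ [1]. But the orders $1,2,3$ and $1,3,2$ both have the maximum weight 3, so the false edge $\{1,3\}$ is inserted. The counts themselves are not at fault.

**Theorem 1.** *Let $k=3$. For every graph $G$, the pair counts determine $\mathcal T_3(G)$. There is a polynomial-time algorithm that recovers every identifiable graph from its pair counts alone. In particular, $\mathcal E_3(n)=0$.*

*Proof:* Let $\chi$ be the indicator function of $\mathcal T_3(G)$. Put $s_{uv}=1$ on edges and $s_{uv}=-1$ on non-edges, and let $g(T)$ be the sum of $s$ over the three pairs of a triple $T$. Then $g\ge1$ on traces and $g\le-1$ on all other triples.

Let $f$ be any function from triples to $[0,1]$, and put $M_f(u,v)=\sum_{T\ni u,v}f(T)$. Then

$$\sum_T|\chi(T)-f(T)|\le\sum_T(\chi(T)-f(T))\,g(T)=\sum_{uv}s_{uv}\big(M_G(u,v)-M_f(u,v)\big).$$

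Thus $\chi$ is the only solution of the linear program $0\le f\le1$, $M_f=M_G$, and it can be found in polynomial time.

To finish, we follow [3]. The conditions that a trace contains at least two edges, and that any other triple contains at most one, form a 2-SAT instance. A solution is a graph with the same traces as $G$, and it equals $G$ if $G$ is identifiable. ∎

## IV. LINEARLY MANY ERRORS WHEN $k=4$

### A. Upper Bounds

**Theorem 2.** *Let $k=4$. Two graphs on $n$ vertices with the same pair counts differ in at most $6n$ pairs. Two graphs with the same counts of order 3 have the same traces.*

*Proof:* Call the graphs $G$ and $G'$, and let $\chi,\chi'$ be the indicator functions of their trace sets. Let $e_G(S)$ be the number of edges of $G[S]$. Traces have $e_G(S)\ge3$. All other 4-sets have $e_G(S)\le3$, since every graph with four vertices and four edges has a spanning path. Equal pair counts give

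$$\sum_S(\chi(S)-\chi'(S))\,(e_G(S)-3)=0,$$

and every term is nonnegative. The same holds with the graphs exchanged. Therefore

$$\chi(S)\ne\chi'(S)\quad\Longrightarrow\quad e_G(S)=e_{G'}(S)=3.\tag{1}$$

Let $F$ be the graph of edges in $G$ but not in $G'$. Suppose that $F$ has a subgraph of minimum degree at least 4. In this subgraph take a vertex $b$ with neighbors $a_1,\dots,a_4$.

For $i\ne j$ there is a path $a_i,b,a_j,d$ in $F$. Its vertex set is a trace of $G$, so by (1) it spans at least three edges of $G'$. Only three pairs are available, and hence $a_ia_j\in G'$.

Next, for distinct $i,j,l$, the set $\{b,a_i,a_j,a_l\}$ is not a trace of $G'$, since $b$ is isolated in it. By (1) it spans at most three edges of $G$, and hence $a_ia_j\notin G$. So $\{a_1,\dots,a_4\}$ is a clique of $G'$ and is independent in $G$, contradicting (1).

Every subgraph of $F$ therefore has a vertex of degree at most 3, and $F$ has at most $3n$ edges. Exchanging $G$ and $G'$ gives the bound $6n$.

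For the second claim, give a triple weight $2$ if it is connected in $G$, weight $-1$ if it spans exactly one edge, and weight $-7$ if it is independent. Let $g(S)$ be the total weight of the triples in a 4-set $S$. By Lemma 2, $S$ is a trace exactly when it has no independent triple and at least two connected triples. So $g\ge2$ on traces and $g\le-1$ elsewhere. Equal counts of order 3 give $\sum_S(\chi(S)-\chi'(S))g(S)=0$, which forces $\chi=\chi'$. ∎

Returning any graph with the observed pair counts shows that $\mathcal E_4(n)\le6n$. We make no claim about the running time of this algorithm.

### B. Lower Bound

Take $N\ge4$ disjoint hexagons, each labeled $v_0,\dots,v_5$ in cyclic order. For $j=0,1,2$, let $V_j$ contain the vertices $v_j$ and $v_{j+3}$ of every hexagon. Add a vertex $a$ joined to all of $V_0$ and a vertex $b$ joined to all of $V_1$. The resulting graph $H$ is triangle-free. In $H$, the two hexagon neighbors of any vertex $v$ have no common neighbor other than $v$.

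Obtain $H'$ by exchanging $v_2$ and $v_5$ in every hexagon. Let $G$ and $G'$ be the complements of $H$ and $H'$.

**Theorem 3.** *For $k=4$, the graphs $G$ and $G'$ are identifiable and have the same pair counts. Moreover, $\mathcal E_4(n)\ge(n-7)/3$ for $n\ge26$.*

*Proof:* By Lemma 2, it suffices to compare the pair counts of the 4-vertex bicliques of $H$ and $H'$. Those avoiding $V_2$ are the same in both graphs. If a 4-vertex biclique contains $u\in V_2$, the opposite side cannot contain both neighbors of $u$. So the biclique is the closed neighborhood of a vertex in $V_0\cup V_1$. For each hexagon of $H$, these sets are

$$\{a,v_0,v_1,v_5\},\quad\{b,v_0,v_1,v_2\},\quad\{a,v_3,v_4,v_2\},\quad\{b,v_3,v_4,v_5\}.$$

Each set results from three binary choices: $a$ or $b$; $\{v_0,v_1\}$ or $\{v_3,v_4\}$; and $v_5$ or $v_2$. The graph $H$ has the four choices of even parity, and $H'$ has the four of odd parity. Any pair of vertices leaves one of the three choices free. Flipping that choice matches the sets of $H$ containing the pair with those of $H'$. So the pair counts agree.

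Now let $G^*$ have the same traces as $G$. The sets $V_0$ and $V_1$ are cliques of $G$ of size at least 8. By Lemma 3 i) and ii), $G^*$ agrees with $G$ on every pair containing $a$ or $b$.

Let $v\in V_0$ have hexagon neighbors $w,w'$. Then $w,a,w'$ is a path of $G^*$, while $\{v,w,a,w'\}$ is not a trace. So $vw,vw'\notin G^*$. The same argument applies to $V_1$, and hence $G^*\subseteq G$.

Suppose that $uv\in G$ but $uv\notin G^*$, and let $w,w'$ be the hexagon neighbors of $v$. Then $v$ is isolated in $G^*[\{u,v,w,w'\}]$, so this set is a biclique of $H$. Its sides must be $\{u,v\}$ and $\{w,w'\}$, which gives $w,w'$ a second common neighbor. This contradiction shows that $G^*=G$. The isomorphic graph $G'$ is identifiable as well.

Finally, for each $v\in V_0$, the pair $(v,\{v,a,v_2,v_5\})$ is a witness, where $v_2,v_5$ lie in the hexagon of $v$. The same holds for $v\in V_1$ with $b$ in place of $a$. These $4N$ witnesses have disjoint stars. Apply Lemma 1 with $N=\lfloor(n-2)/6\rfloor$. ∎

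## V. QUADRATICALLY MANY ERRORS WHEN $k\ge5$

We first build a dense graph in which a large class of non-edges co-occurs slightly more often than a corresponding class of edges. We then attach a tree that cancels the difference exactly. Throughout this section $k\ge5$ is fixed, $m$ is a large integer, and implied constants depend only on $k$.

### A. Construction

Let $D$ be the disjoint union of the following *parts*: sets $A,B,X_1,\dots,X_{20},Y_1,\dots,Y_{20}$ of size $m$, and sets $Z_1,\dots,Z_{20}$ of size $q\le15m$. Write $X,Y,Z$ for the respective unions. Let $H$ be the graph on $D$ consisting of all edges

- between $B$ and $X$, and between $A$ and $Y$;
- between $X_i$ and $Y_l$ for $i\ne l$;
- between $Z_i$ and $X_i\cup Y_i$ for each $i$.

The neighborhood of every vertex in $A\cup B\cup Z$ is independent, and $H[X\cup Y]$ is bipartite. So $H$ is triangle-free.

Fix $b\in B$, $x\in X_1$ and $y\in Y_1$. Let $\Delta_j$ be the number of $j$-vertex bicliques of $H$ containing $b,x$, minus the number containing $b,y$. Let $P_j$ be the probability that a uniformly random $(j-2)$-subset of a set of size $21m+q-2$ meets both of two fixed disjoint subsets, of sizes $m$ and $q$.

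**Lemma 4.** *For $2\le j\le k$,*

$$\Delta_j=\binom{21m+q-2}{j-2}(1-19P_j).\tag{2}$$

*In particular, $\Delta_2=1$.*

*Proof:* In a biclique containing $b$, the side opposite $b$ lies in $X$.

The bicliques containing $b$ and avoiding $Z$ are therefore the subsets of $B\cup X\cup Y$ that contain $b$, meet $X$, and meet both $X_i$ and $Y_i$ for no $i$. Exchange each $X_i$ with $Y_i$, sending $x$ to $y$. This matches those containing $x$ with those containing $y$, except that the subsets of $B\cup X$ are left over. The contribution to $\Delta_j$ is $\binom{21m-2}{j-2}$.

If a biclique contains $b$ and meets $Z_i$, the side opposite $b$ lies in $X_i$. These bicliques are exactly the subsets of

$$B\cup X_i\cup Z_i\cup(Y\setminus Y_i)$$

that contain $b$ and meet both $X_i$ and $Z_i$. The displayed set has $21m+q$ elements. A biclique containing $x$ must have $i=1$, and there are $\binom{21m+q-2}{j-2}-\binom{21m-2}{j-2}$ of them. A biclique containing $y$ can have any of the 19 indices $i\ne1$, and each index gives $\binom{21m+q-2}{j-2}P_j$ of them. Adding the contributions gives (2). ∎

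**Lemma 5.** *For every sufficiently large $m$, there are $q=\Theta(m)$ and positive integers $\nu_2,\dots,\nu_{k-2}$, each $O(m)$, such that*

$$\Delta_k+\sum_{j=2}^{k-2}\nu_j\Delta_j=0.\tag{3}$$

*Proof:* Put $\Phi(q)=\Delta_k+\sum_{j=2}^{k-2}\Delta_j$. When $q=0$, every $P_j$ vanishes, so $\Phi(0)>0$. When $q=15m$, as $m\to\infty$,

$$19P_5\longrightarrow19\cdot\frac{36^3-35^3-21^3+20^3}{36^3}=\frac{47880}{46656}>1.$$

Since $P_k\ge P_5$, we get $\Delta_k\le-cm^{k-2}$ for a constant $c>0$. The other terms of $\Phi$ are $O(m^{k-4})$, so $\Phi(15m)<0$.

Choose the least $q$ with $\Phi(q)\le0$. Increasing $q$ by one adds 20 vertices to $H$, which changes $\Phi$ by $O(m^{k-3})$. Hence

$$0\le-\Phi(q)=O(m^{k-3}).$$

It follows that $\Delta_k=O(m^{k-3})$, and (2) gives $P_k=1/19+O(1/m)$. Since $P_k\le(k-2)q/(21m+q-2)$, we have $q=\Omega(m)$.

Draw the random subset one element at a time. The difference $P_k-P_{k-1}$ is at least the probability that the first $k-3$ elements fall in the set of size $m$ and the last falls in the set of size $q$. This probability is $\Omega(1)$. So $1-19P_j=\Omega(1)$ for all $j<k$. By (2), $\Delta_j$ is positive and of order $m^{j-2}$ for $2\le j<k$.

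Now divide $-\Phi(q)$ with remainder by $\Delta_{k-2},\Delta_{k-3},\dots,\Delta_2$ in turn. Each quotient $\mu_j$ is a nonnegative integer of size $O(m)$. The final remainder is zero because $\Delta_2=1$. Take $\nu_j=\mu_j+1$. ∎

With these parameters, take a tree with root $w$ that has exactly $\nu_j$ vertices at depth $k-1-j$ for $2\le j\le k-2$, and no other non-root vertices. Its depth is $k-3$. Let $G$ consist of the complement of $H$, this tree, and all edges between $w$ and $D$. Then $G$ has $\Theta(m)$ vertices.

Let $\pi$ be an involution that exchanges $A$ with $B$ and fixes every other vertex. Put $G'=\pi(G)$.

### B. Main Result

**Theorem 4.** *For fixed $k\ge5$ and all sufficiently large $m$, the graphs $G$ and $G'$ are identifiable and have the same pair counts. Moreover, $\mathcal E_k(n)=\Theta(n^2)$.*

*Proof:* We compare the counts first. The vertex $w$ separates $D$ from the rest of the tree. So a trace with at least two vertices in $D$ is one of the following:

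i) a traceable $k$-subset of $D$;

ii) $w$ together with $k-1$ vertices of $D$;

iii) the tree path from $w$ to a vertex of depth $k-1-j\ge1$, together with a traceable $j$-subset of $D$.

Conversely, all these sets are traces; for ii) this follows from Lemma 2. Sets of kind ii) contribute equally to $M_G(b,y)$ and $M_G(b,x)$. By Lemma 2 and (3),

$$M_G(b,y)-M_G(b,x)=\Delta_k+\sum_{j=2}^{k-2}\nu_j\Delta_j=0.$$

The graph $G$ has an automorphism $\psi$ that acts as $\pi$ and also exchanges each $X_i$ with $Y_i$. Permuting vertices within a part, or permuting the indices $i$, also gives automorphisms. Together these map every pair between $A\cup B$ and $X\cup Y$ to $\{b,x\}$ or $\{b,y\}$. Thus $M_G$ is constant on these pairs, and $\pi$ permutes them. Every other pair avoids $A\cup B$ or avoids $X\cup Y$, so $\pi$ acts on it as the identity or as $\psi$. Hence $\pi$ preserves all pair counts, and $G'$ has the same pair counts as $G$.

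Next, let $G^*$ have the same traces as $G$. Every part is a clique of $G$ with at least $2k$ vertices. Each non-edge of $G[D]$ joins a vertex to a part in which that vertex has no neighbor. By Lemma 3 i), it is a non-edge of $G^*$.

Let $uv\in G$ with $v\in D$ and $u\in D\cup\{w\}$. There is a part $K$, not containing $v$, in which $v$ has no neighbor. Lemma 3 ii) or iii), the latter using the root $w$, gives $uv\in G^*$. So the two graphs agree on $D\cup\{w\}$. By Lemma 3 i), no other tree vertex has a $G^*$-neighbor in $D$.

Let $U$ be a set of non-root tree vertices with $1\le|U|\le k-2$. Add $w$ and $k-1-|U|$ vertices of $A$. In either graph, the resulting set is a trace exactly when some path starting at $w$ has $U$ as its remaining vertices. So the two graphs have the same such sets $U$.

Applying this to each initial segment shows that a $G^*$-path from $w$ through at most $k-2$ further tree vertices is a path of the tree. It also shows that every tree edge is in $G^*$. An additional edge $uv$, with $u$ no deeper than $v$, would extend the tree path to $u$ into a path that is not a tree path. Thus $G^*=G$, and both $G$ and $G'$ are identifiable.

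Finally, choose $\Omega(m)$ disjoint sets $S$, each containing one vertex of $A$, one of $B$ and $k-3$ of $Z_1$. Each $S$ is a clique in both graphs. A vertex $x'\in X_1$ has exactly one neighbor in $S$, which lies in $A$ for $G$ and in $B$ for $G'$. So the pairs $(x',S\cup\{x'\})$ are $\Omega(m^2)$ witnesses with disjoint stars. Lemma 1, with $m$ a small constant multiple of $n$, gives $\mathcal E_k(n)=\Omega(n^2)$. The matching upper bound is trivial. ∎

## VI. COUNTS OF HIGHER ORDER

Counts of order $k$ list the traces, so they suffice for every identifiable graph. We now show that this order cannot be reduced by more than a constant factor.

### A. Construction

Let $t\ge1$, $k\ge4t+17$ and $N\ge1$. Put $r=t+1$ and $\lambda=k-4r-9\ge4$. The *core* $C$ has four pieces.

- The *ladder* has *terminals* $s_i^0,s_i^1$ in layers $i=0,\dots,r$. For $1\le i\le r$ and $\alpha,\beta\in\{0,1\}$, it has a *link* vertex $\ell_i^{\alpha\beta}$ adjacent to $s_{i-1}^\alpha$ and $s_i^\beta$.
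- Two vertices $y$ and $z$ are adjacent to $s_0^0$ and $s_0^1$, respectively.
- The *connector* is a path $c_1,c_2,c_3,c_4$, with $c_1$ adjacent to $y$ and $z$, and $c_4$ adjacent to $s_r^0$.
- The *tail* is a path with $\lambda$ vertices, one end of which is adjacent to $s_r^1$.

Add a vertex $h$ adjacent to $y$ and $z$. Add $k^2$ disjoint cliques of size $k-4$, called *blocks*, and join all their vertices to $h$. Finally, add $N$ *leaves*. In $G$ every leaf is joined to $y$, and in $G'$ every leaf is joined to $z$.

Exchanging $y$ with $z$, $s_0^0$ with $s_0^1$, and each $\ell_1^{0\beta}$ with $\ell_1^{1\beta}$ gives an isomorphism $\phi$ between $G$ and $G'$.

For a leaf $x$ and $\epsilon\in\{0,1\}^r$, let $T(x,\epsilon)$ consist of $x$, all core vertices other than links, and the links $\ell_i^{\alpha\beta}$ with $\alpha+\beta\equiv\epsilon_i\pmod2$. It has $4r+9+\lambda=k$ vertices. Within the ladder it induces two disjoint paths, which we call *tracks*. The track from $s_0^0$ ends at $s_r^0$ exactly when $\epsilon$ has even parity. The map $\phi$ flips $\epsilon_1$.

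**Lemma 6.** *The traces of $G$ that are not traces of $G'$ are exactly the sets $T(x,\epsilon)$ with $\epsilon$ even. The traces of $G'$ that are not traces of $G$ are exactly those with $\epsilon$ odd.*

*Proof:* For even $\epsilon$, the set $T(x,\epsilon)$ is the trace of the following path of $G$: the vertices $x,y$, the track to $s_r^0$, the connector backward, $z$, the other track, and the tail. For odd $\epsilon$, deleting $y$ from $G[T(x,\epsilon)]$ leaves three components, so the set is not a trace. By $\phi$, the parities are reversed in $G'$. It remains to show that every other trace of $G$ is a trace of $G'$; the converse then follows from $\phi$.

Let $P$ be a $k$-vertex path of $G$. If it has no leaf, it is a path of $G'$. Otherwise we may write $P=x,y,\dots$, and $x$ is its only leaf. If $z$ is immediately followed on $P$ by $h$ or $c_1$, reversing the segment from $y$ to $z$ gives a path of $G'$ on the same vertices. Assume from now on that this does not happen.

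Then $P$ avoids the blocks. Indeed, it could enter one only by starting $x,y,h$, and would then have at most $k-1$ vertices.

Every link on $P$ is preceded by a terminal, so $P$ has at most $4r+4$ ladder vertices. Counting also $x,y,z,h$ and the connector, it has at most $4r+12<k$ vertices outside the tail. So $P$ ends in the tail. As $s_r^1$ is then not followed by a link, $P$ has at most $4r+3$ ladder vertices.

If $P$ avoided $c_2,c_3,c_4$, it would have at most $4+1+(4r+3)+\lambda=k-1$ vertices. These three vertices have degree 2, so $P$ traverses the whole connector.

Suppose that it does so from $c_1$ to $c_4$. Then $P$ begins $x,y,c_1$, which leaves no way to pass through $h$ or $z$. Its ladder part is a single path from $s_r^0$ to $s_r^1$. Consecutive terminals on this path lie in adjacent layers, so their number is odd and at most $2r+1$. Then $P$ has at most $2+4+(4r+1)+\lambda<k$ vertices, a contradiction.

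So $P$ runs from $c_4$ to $c_1$, continues to $z$ and $s_0^1$, and avoids $h$. Its ladder part consists of disjoint paths from $s_0^0$ to $s_r^0$ and from $s_0^1$ to $s_r^1$. Each meets every layer, hence meets it exactly once. These paths are therefore the tracks of an even $\epsilon$. Since $P$ has $k$ vertices, its trace is $T(x,\epsilon)$. ∎

### B. Identifiability

**Lemma 7.** *The graphs $G$ and $G'$ are identifiable.*

*Proof:* It suffices to treat $G$. Let $G^*$ have the same traces. A *rooted path* is a path starting at $h$, which we list without $h$. A set is *rooted* if it is the vertex set of such a list.

*Step 1: the blocks.* No trace lies within the union of the blocks. By the Erdős–Gallai theorem [12], a graph with no $k$-vertex path has at most $(k-2)/2$ edges per vertex. So $G^*$ has at most $k^2(k-4)(k-2)/2<\binom{k^2}{2}$ edges in this union. Hence some two blocks $K,K'$ are joined by no edge of $G^*$.

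Any $S\subseteq K$ with $|S|\ge3$ forms a trace with $h$ and $k-1-|S|$ vertices of $K'$. So $S$ is rooted in $G^*$, and the same holds for such subsets of $K'$. In particular, every triple in $K$ is connected in $G^*$. Thus each $v\in K$ has at most one non-neighbor in $K$, and so has three neighbors there. Appending $v$ to a rooted path on these three gives a rooted path with four vertices that ends at $v$.

Suppose that $v$ has a $G^*$-neighbor $v'\notin K\cup\{h\}$. Append $v'$ to this path, and join it at $h$ to a rooted path on $k-6$ vertices of $K'$. The result is a trace meeting three components of $G-h$, which is impossible. So $K$ has no neighbors outside $K\cup\{h\}$. We can now repeat the argument for every other block, with $K$ as its partner. Thus $h$ separates each block from all other vertices in $G^*$.

Let $W$ consist of the core and the leaves. Let $S$ be a nonempty subset of a block and $U$ a nonempty subset of $W$, with $|S|+|U|=k-1$. In either graph, $S\cup\{h\}\cup U$ is a trace exactly when $S$ and $U$ are both rooted. The path in Lemma 6 shows that $G$ has rooted subsets of $W$ of every size up to $k-1$. So every nonempty subset of a block is rooted in $G^*$. Taking subsets of sizes 1 and 2 shows that each block forms a clique with $h$. It also follows that

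$$U\subseteq W,\ \ 3\le|U|\le k-2:\qquad U\text{ is rooted in }G^*\iff U\text{ is rooted in }G.\tag{4}$$

*Step 2: every edge of $G[C\cup\{h\}]$ is in $G^*$.* Consider an induced path of $G[C\cup\{h\}]$ that starts at $h$ and has between 3 and $k-2$ further vertices. By (4), $G^*$ has a rooted path on the same set. We claim that every such path visits the vertices in the original order.

Applying (4) to its initial segments fixes the set of the first three vertices and the order of all later ones. Up to the symmetry $\phi$, the first three should be $(y,s_0^0,\ell_1^{0\beta})$ or $(y,c_1,c_2)$.

Call $\{s_0^0,\ell_1^{0\beta}\}$ and $\{c_1,c_2\}$ the two *arms*. By (4), $y$ has a $G^*$-neighbor in each arm. If a rooted path of $G^*$ reached $y$ through one arm, it could continue into the other. This contradicts (4), since no subset of the two arms together with $y$ that meets both arms is rooted in $G$. So $y$ comes first, and the two vertices of each arm are adjacent in $G^*$.

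The order $(y,\ell_1^{0\beta},s_0^0)$ is now impossible, since appending $\ell_1^{0,1-\beta}$ would contradict (4).

For the connector, $\{y,c_1,z\}$ is rooted, so $c_1$ is adjacent in $G^*$ to $y$ or $z$. By symmetry, suppose that it is adjacent to $z$. The order $(y,c_2,c_1)$ could then be extended by $z$, contradicting (4). So the order is $(y,c_1,c_2)$, and $c_1y\in G^*$. The same argument now excludes $(z,c_2,c_1)$. This proves the claim.

The edges at $h,y,z$ lie on the paths just considered. For any other edge $uv$, let $u$ be no farther from $h$ than $v$. Take a shortest path from $h$ to $u$ and append $v$. This path is induced, since $G[C\cup\{h\}]$ has no triangles. It has between 3 and $2r+\lambda+3\le k-2$ vertices after $h$. So $uv\in G^*$.

*Step 3: $G^*$ has no other edge in $C\cup\{h\}$.* Suppose that $uv$ is such an edge, with $u$ no farther from $h$ in $G$ than $v$. In each case below we find a rooted path of $G^*$ whose vertex set is not rooted in $G$, contradicting (4).

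- If $u\notin\{h,y,z\}$, take a shortest path of $G$ to $u$ and append $v$. In $G$, the vertex $v$ can be adjacent on this path only to the predecessor of $u$, so the set is not rooted.
- If $u=h$, take a 3-vertex path starting at $v$ in $G[C]-y-z$. One exists because that graph is connected and is not a star.
- If $\{u,v\}=\{y,z\}$, take $(y,z,s_0^1)$.
- Otherwise, by symmetry, $u=y$. Take $(y,v,v')$, where $v'\in C\setminus\{y,z,c_1,s_0^0\}$ is a $G$-neighbor of $v$. Every remaining $v$ has such a neighbor.

*Step 4: the leaves.* Let $x$ be a leaf. If $x$ had a $G^*$-neighbor $v\in C\setminus\{y,z\}$, a shortest path from $h$ to $v$ followed by $x$ would contradict (4). If $xz\in G^*$, then $T(x,\epsilon)$ would be a trace for odd $\epsilon$, contradicting Lemma 6. Since $T(x,\epsilon)$ is a trace for even $\epsilon$, we must have $xy\in G^*$.

Finally, an edge $hx$ would give the rooted path $(x,y,c_1)$, and an edge to another leaf $x'$ would give $(y,x,x')$. Both contradict (4). Hence $G^*=G$. ∎

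### C. Main Result

**Theorem 5.** *Let $t\ge1$ and $k\ge4t+17$. For every $N\ge1$ there are two connected identifiable graphs, each with $N+O(k^3)$ vertices and $N+O(k^4)$ edges, that have the same counts of order $t$ and share only $O(k^4)$ edges. Every algorithm of order $t$ makes at least $N/2$ errors on one of them.*

*Proof:* Take $G$ and $G'$ as above. They are identifiable by Lemma 7, and the size bounds follow from the construction.

A set $R$ of at most $t=r-1$ vertices avoids all four links with some index $i$. Flipping $\epsilon_i$ is then a bijection between the even and the odd sets $T(x,\epsilon)$ that contain $R$. By Lemma 6, $M_G(R)=M_{G'}(R)$.

Fix a set $S$ of $k-5$ vertices in one block. For each leaf $x$, the set $\{x,y,c_1,z,h\}\cup S$ is a trace of both graphs. The path starts $x,y,c_1,z,h$ in $G$ and $x,z,c_1,y,h$ in $G'$. This gives $N$ witnesses with disjoint stars, and Lemma 1 applies. ∎

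## VII. DISCUSSION

Pair counts suffice for exact recovery of all identifiable graphs only when $k\le3$, and for recovery with $o(n^2)$ errors only when $k\le4$. The least order that permits exact recovery is 3 for $k=4$, and in general it lies between $k/4-O(1)$ and $k$. We have not determined its asymptotic constant.

The graphs of Section VI are sparse, so it remains open whether counts of some fixed order, such as 3, always allow $o(n^2)$ errors for each fixed $k$. Our lower bounds also concern only the worst case. It would be interesting to know how long the traces may be before pair counts fail on the random graphs considered in [1].
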